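# Identity Testing from $\sqrt n$ Comparisons: Optimal Rates for Stochastically Transitive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rating systems and preference models predict a winning probability for every pair among $n$ items. We study how many random comparisons are needed to decide whether these predictions are correct or are off by $\varepsilon$ in normalized Frobenius norm, assuming only strong stochastic transitivity. Existing methods use about $n/\varepsilon^2$ comparisons, as many as are needed to learn the model. We determine the minimax sample complexity up to logarithmic factors. As $\varepsilon$ decreases, it passes through the four rates $n^{1/2}\varepsilon^{-3}$, $n^{11/16}\varepsilon^{-9/4}$, $n^{1/3}\varepsilon^{-8/3}$ and $n\varepsilon^{-2}$. We also give a near-linear-time test that attains the first and last rates, and a matching lower bound for low-degree polynomials.

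## 1 Introduction

Models of pairwise comparisons are used to rate players, aggregate crowd judgments and represent human preferences. The classical ones, such as the Bradley–Terry–Luce (BTL) model [BT52], give each item a score. The model of *strong stochastic transitivity* (SST) asks only that a better item be at least as likely as a worse item to beat any given opponent. This class is far larger, but its members can still be learned to accuracy $\varepsilon$ from $\widetilde\Theta(n/\varepsilon^2)$ comparisons [SBGW17].

Often a model is already in hand, and the task is to check it against new data. This is the problem of identity testing. It can be solved with about $n/\varepsilon^2$ comparisons, either by learning the true matrix or by running a test that ignores transitivity. To our knowledge, it has been open whether SST allows any test to do better. The obstacle is that the true matrix may order the items differently from the model, and so few comparisons do not reveal that order.

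**Related work.** The closest paper is that of Rastogi et al. [RBSS22], who asked how modeling assumptions affect testing from comparisons. They study two-sample testing, of which identity testing is the case where one population is known. With $k\ge2$ comparisons per pair, their test detects $\varepsilon^2\gtrsim 1/(kn)$, and this is optimal under weak and moderate transitivity. Under SST their lower bound is $1/(kn^{3/2})$. In terms of the total sample size, this leaves a gap between $\sqrt n/\varepsilon^2$ and $n/\varepsilon^2$. They also prove a planted clique lower bound for $k=1$. Makur and Singh [MS25a, MS25b] test membership in the BTL and Thurstone families against alternatives that need not be transitive. For discrete distributions on an ordered domain, shape constraints are known to make identity testing easier [DKN15].

Our proofs use several existing techniques. Mao et al. [MPW18] estimated permuted monotone matrices by summing each row over blocks of similar columns, a device developed further in [LM20, PCV24]. Adaptive dyadic partitions are a standard way to approximate monotone functions [GW07]. Scan statistics for planted submatrices appear in [BI13, AV14]. In particular, Arias-Castro and Verzelen [AV14] combine a scan with a degree variance test, and the same balance produces the factor $n^{3/4}$ in Theorem 2 below. Our quadratic statistics are of the kind used in [CDVV14]. The lower bounds use the second moment method [IS03] and its low-degree version [KWB19, Kun21].

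**Our contributions.** We settle the identity testing problem under SST up to logarithmic factors.

**Main theorem (informal).** *In the worst case over SST reference matrices, the number of comparisons necessary and sufficient for identity testing is, up to logarithmic factors, as follows.*

| Separation | Sample complexity |
|---|---|
| $n^{-1/4}\le\varepsilon$ | $n^{1/2}/\varepsilon^{3}$ |
| $n^{-17/20}\le\varepsilon\le n^{-1/4}$ | $n^{11/16}/\varepsilon^{9/4}$ |
| $n^{-1}\le\varepsilon\le n^{-17/20}$ | $n^{1/3}/\varepsilon^{8/3}$ |
| $\varepsilon\le n^{-1}$ | $n/\varepsilon^{2}$ |

Thus testing is easier than learning until $\varepsilon$ reaches about $1/n$. For constant $\varepsilon$, it is possible while most items have never been compared. We also find the sample complexity when the reference declares all items equal, and the sample complexity of low-degree tests.

The main new ingredient is a deterministic result, Proposition 1. It turns any disagreement between the true order and the reference order into contrasts that all have the same sign. These can be added across blocks without cancellation, and no permutation has to be estimated.

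**Organization.** Section 2 defines the problem. Section 3 states the theorems and describes the test, and Section 4 interprets them in two applications. The proofs are in Section 5.

**Notation.** We write $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive universal constants whose values may vary, and $f\lesssim g$ means $f\le Cg$. A tilde hides powers of $\log n$. For a matrix $H$ and a set $A$ of entries, $H(A)=\sum_{(i,j)\in A}H_{ij}$. The indicator vector of a set $S$ is $\mathbf 1_S$.

## 2 Background and problem setup

### 2.1 Matrix models

Let $\mathbb C_{\sf Perm}$ be the set of matrices in $[0,1]^{n\times n}$ whose rows and columns can be permuted so that the entries are nondecreasing in both indices. Equivalently, the rows are totally ordered by entrywise domination, and so are the columns. The SST class is
$$\mathbb C_{\sf SST}=\{M\in\mathbb C_{\sf Perm}: M_{ij}+M_{ji}=1\text{ for all }i,j\}.$$
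It contains the BTL matrices $M_{ij}=f(w_i-w_j)$, where $f(t)=1/(1+e^{-t})$ and $w\in\mathbb R^n$ is a vector of scores. We prove upper bounds for $\mathbb C_{\sf Perm}$ and lower bounds for $\mathbb C_{\sf SST}$, so all rates apply to both classes.

### 2.2 Observation model

A reference matrix $M^0$ is known, and the true matrix $M$ is not. We receive a $\mathsf{Poi}(N)$ number of independent observations $(i_\ell,j_\ell,Y_\ell)$. The pair $(i_\ell,j_\ell)$ is uniform on $[n]^2$, and $Y_\ell\sim\mathsf{Ber}(M_{i_\ell j_\ell})$. The Poisson sample size makes the data on disjoint sets of entries independent. Throughout, we set
$$\lambda=N/n^2,\qquad \Delta=M-M^0,\qquad r_\ell=Y_\ell-M^0_{i_\ell j_\ell}.$$

A test *succeeds* over a class $\mathbb C$ at separation $\varepsilon$ if
$$\mathbb P_{M^0}(\text{reject})+\sup_{M\in\mathbb C:\ \|\Delta\|_F\ge\varepsilon n}\mathbb P_M(\text{accept})\le\tfrac13 .$$
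Let $N^*(M^0,\varepsilon,\mathbb C)$ be the infimum of the values of $N$ for which some test succeeds.

## 3 Main results

In all three theorems, we assume that $n\ge C$ and $0<\varepsilon\le c$.

### 3.1 Statistical limits of testing

Define
$$\psi(n,\varepsilon)=\min\Big\{\frac{\sqrt n}{\varepsilon},\ \max\Big\{\frac{n^{11/16}}{\varepsilon^{1/4}},\frac{n^{1/3}}{\varepsilon^{2/3}}\Big\},\ n\Big\}.$$
The table in the introduction lists the values of $\psi(n,\varepsilon)/\varepsilon^2$.

**Theorem 1.** *For every $M^0\in\mathbb C_{\sf Perm}$,*
$$N^*(M^0,\varepsilon,\mathbb C_{\sf Perm})\lesssim\frac{\psi(n,\varepsilon)}{\varepsilon^2}\log^8n .$$
*Conversely, for each $n$ and $\varepsilon$ there is a BTL matrix $M^0$ with scores in $[-1,1]$ such that*
$$N^*(M^0,\varepsilon,\mathbb C_{\sf SST})\gtrsim\frac{\psi(n,\varepsilon)}{\varepsilon^2}.$$

For discrete distributions, the uniform reference is the hardest one. The next result shows that this fails here once $\varepsilon$ is polynomially smaller than $n^{-1/4}$. Let $\psi_{\sf unif}(n,\varepsilon)=\min\{\sqrt n/\varepsilon,\ n^{3/4}\}$.

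**Theorem 2.** *If every entry of $M^0$ equals $1/2$, then*
$$\frac{\psi_{\sf unif}(n,\varepsilon)}{\varepsilon^2}\lesssim N^*(M^0,\varepsilon,\mathbb C_{\sf SST})\le N^*(M^0,\varepsilon,\mathbb C_{\sf Perm})\lesssim\frac{\psi_{\sf unif}(n,\varepsilon)}{\varepsilon^2}\log^8n .$$

### 3.2 Testing algorithms

One test attains both upper bounds. It is built from two kinds of statistics. For a set $A\subseteq[n]^2$, write $\ell\in A$ if observation $\ell$ falls in $A$. A *family* is a collection $\mathcal F$ of disjoint nonempty subsets of $[n]^2$. Define
$$Z(A)=\sum_{\ell\in A}r_\ell,\qquad Q(\mathcal F)=\sum_{A\in\mathcal F}\frac1{\lambda|A|}\sum_{\substack{\ell,\ell'\in A\\ \ell\ne\ell'}}r_\ell r_{\ell'} .$$
The statistic $Q(\mathcal F)/\lambda$ is an unbiased estimate of the *energy*
$$e(\mathcal F)=\sum_{A\in\mathcal F}\frac{\Delta(A)^2}{|A|}.$$
We want families that have few sets and large energy. We obtain them by cutting the reference into squares on which it is nearly constant.

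**Subroutine 1 (blocking)**

- Step 1: If $M^0$ is not constant, append zero rows and columns to $M^0$ and $M$ until $n$ is a power of two. Keep $\lambda$ unchanged. Residuals on the new entries would be zero, so no new data are needed.
- Step 2: Relabel the rows and columns so that $M^0$ is nondecreasing in both indices.
- Step 3: For each $a\in\{1,\frac12,\frac14,\dots\}$ with $a>1/(4n)$, start from the square $[n]^2$. Recursively split a square into four equal squares whenever the maximum and minimum of $M^0$ on it differ by more than $a/4$. Call the final squares *blocks*, and let $\mathcal B_{a,s}$ be the set of blocks of side $s$.

Fix a nonempty $\mathcal B_{a,s}$ and powers of two $u,v\in[s]$. For a block $I\times J$, let $I^\circ$ be the last $u$ indices of $I$, and let $J^\circ$ be the last $v$ indices of $J$. These are the rows and columns of the block that the reference ranks highest. If $u\le v$, define five families by letting $I\times J$ range over $\mathcal B_{a,s}$:

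- the *row segments* $\{i\}\times J$ for $i\in I$;
- the *column segments* $I^\circ\times\{j\}$ for $j\in J$;
- the *merged* row segments, where all row segments in the same row are united into one set;
- the *merged* column segments, where all column segments in the same column are united into one set;
- the *corners* $I^\circ\times J^\circ$.

If $u>v$, exchange the roles of rows and columns in these definitions.

Finally, for $1\le q\le|\mathcal B_{a,s}|$, let $\mathcal A(a,s,u,v,q)$ consist of all sets of the form $\bigcup_{I\times J\in\mathcal R}S_I\times T_J$. Here $\mathcal R$ is a collection of $q$ blocks of $\mathcal B_{a,s}$. The set $S_I\subseteq I$ has size $u$ and depends only on $I$, and $T_J\subseteq J$ has size $v$ and depends only on $J$.

**Algorithm 1 (multiscale partial sums)**

- Step 1: Run Subroutine 1, and set $L=\lceil\log_2(4n)\rceil$.
- Step 2: Reject if $Q(\mathcal F)>20L^2\sqrt{|\mathcal F|}$ for one of the five families of some tuple $(a,s,u,v)$, or for the family of all $n^2$ singletons.
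- Step 3 (scan): Reject if some $A$ in some $\mathcal A(a,s,u,v,q)$ satisfies
$$Z(A)>\sqrt{2\lambda|A|\tau}+\tau,\qquad\text{where }\tau=\big((u+v)n/s+2q+10\big)\log n .$$
- Step 4: Make a second pass through Steps 1–3 with $1-M^0$ and $1-Y_\ell$ in place of $M^0$ and $Y_\ell$. This changes the sign of $\Delta$. Accept if neither pass rejects.

The following proposition shows that every alternative is visible to these statistics.

**Proposition 1.** *Let $M,M^0\in\mathbb C_{\sf Perm}$ and $\|\Delta\|_F\ge\varepsilon n\ge1$. In one of the two passes there is a tuple $(a,s,u,v,q)$ such that, with*
$$m=|\mathcal B_{a,s}|,\qquad\kappa=\frac qm,\qquad\rho=\frac{\max\{u,v\}}s,\qquad W=a^2quv,$$
*the following statements hold.*

1. *$W\ge\varepsilon^2n^2/(32L^4)$.*
2. *There is a set $A\in\mathcal A(a,s,u,v,q)$ on which every entry of $\Delta$ is at least $3a/4$.*
3. *Either the corners have energy at least $W/16$, or one of the two segment families has energy at least $\rho W/32$ and its merged version has energy at least $\kappa\rho W/32$.*

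Only the scan is computationally expensive. Our last theorem describes what is lost by omitting it. Let $\psi_{\sf eff}(n,\varepsilon)=\min\{\sqrt n/\varepsilon,\ n\}$.

**Theorem 3.** *(a) Without Step 3, Algorithm 1 runs in expected time $O((n^2+N)\log^4n)$. For every $M^0\in\mathbb C_{\sf Perm}$, it succeeds over $\mathbb C_{\sf Perm}$ whenever $N\varepsilon^2\ge C\,\psi_{\sf eff}(n,\varepsilon)\log^8n$.*

*(b) Let every entry of $M^0$ equal $1/2$. There is a prior on $\{M\in\mathbb C_{\sf SST}:\|\Delta\|_F\ge\varepsilon n\}$ with the following property. If $k\geq 1$ and $N\varepsilon^2\le c\,\psi_{\sf eff}(n,\varepsilon)/k$, then every polynomial $F$ of degree at most $k$ in the entrywise counts of wins and losses satisfies*
$$\big|\mathbb E_{\sf prior}F-\mathbb E_{M^0}F\big|\le\tfrac12\sqrt{\mathrm{Var}_{M^0}F}.$$

The efficient test is therefore minimax optimal, up to logarithmic factors, when $\varepsilon\ge n^{-1/4}$ or $\varepsilon\le1/n$. Between these values, part (b) shows that polynomials of polylogarithmic degree cannot improve on it by more than logarithmic factors. This is a standard form of evidence for computational hardness [KWB19]. It is not a lower bound against all polynomial-time tests.

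## 4 Applications

Suppose that a rating system or a learned preference model is to be audited on new comparisons. Our test has false alarm probability at most $0.07$, and its power guarantee requires only that the true preferences be SST. Errors of constant size are detected efficiently from $\widetilde O(\sqrt n)$ comparisons. The lower bound of Theorem 1 uses a BTL reference, so the audit is no easier in the worst case when the audited model is parametric.

The case $N=n^2$ corresponds to a constant number of comparisons per pair on average. The smallest detectable value of $\varepsilon^2$ is then $\widetilde\Theta(n^{-7/6})$ for the worst reference and $\widetilde\Theta(n^{-5/4})$ for the uniform reference. For low-degree tests it is $\widetilde\Theta(n^{-1})$, which is also the minimax rate of estimation.

In crowd labeling, $M_{ij}$ is the probability that worker $i$ answers question $j$ correctly. Ordering workers by ability and questions by difficulty gives the class $\mathbb C_{\sf Perm}$ [SBW21]. With $n$ workers and $n$ questions whose answers are known, Theorem 1 gives the number of responses needed to check whether an earlier calibration still holds.

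## 5 Proofs

Padding at most doubles $n$. It preserves $\lambda$, $\|\Delta\|_F$ and membership in $\mathbb C_{\sf Perm}$. If we rescale $\varepsilon$ so that $\varepsilon n$ is unchanged, then $N\varepsilon^2=\lambda(\varepsilon n)^2$ is unchanged, and the three functions $\psi$ change by constant factors. In the upper bounds we therefore take $n$ to be the dimension after padding. Each of $a,s,u,v$ takes at most $L$ values.

### 5.1 Some preliminary lemmas

**Lemma 1.** *(a) For every family, $\mathbb EQ(\mathcal F)=\lambda e(\mathcal F)$ and $\mathrm{Var}\,Q(\mathcal F)\le2|\mathcal F|+4\lambda e(\mathcal F)$.*

*(b) For every set, $\mathbb EZ(A)=\lambda\Delta(A)$ and $\mathrm{Var}\,Z(A)\le\lambda|A|$. If $M=M^0$, then $\mathbb P\{Z(A)>\sqrt{2\lambda|A|\tau}+\tau\}\le e^{-\tau}$ for all $\tau>0$.*

*Proof.* The set $A$ receives $\mathsf{Poi}(\nu)$ observations, where $\nu=\lambda|A|$. Their residuals are i.i.d. in $[-1,1]$, with mean $\mu=\Delta(A)/|A|$ and second moment $\omega\le1$. Let $U=\sum_{\ell\ne\ell'}r_\ell r_{\ell'}$, summed over these observations. The $j$-th factorial moment of $\mathsf{Poi}(\nu)$ is $\nu^j$, so
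$$\mathbb EU=\nu^2\mu^2,\qquad\mathbb EU^2=\nu^4\mu^4+4\nu^3\mu^2\omega+2\nu^2\omega^2 .$$
Thus $U/\nu$ has mean $\nu\mu^2$ and variance at most $4\nu\mu^2+2$. Summing these independent terms over $A\in\mathcal F$ gives (a).

The compound Poisson variable $Z(A)$ has mean $\nu\mu$ and variance $\nu\omega$. If $\mu=0$, then $\log\mathbb Ee^{tZ(A)}\le\nu(e^t-1-t)$ for $t>0$. The tail bound in (b) is the resulting Bernstein inequality. ∎

**Lemma 2.** *The number $m=|\mathcal B_{a,s}|$ satisfies $ms^2\le n^2$ and $ms\le16n/a$.*

*Proof.* The first bound holds because blocks are disjoint. The second is trivial if $s=n$. Otherwise, each block has a parent square of side $2s$ on which $M^0$ varies by more than $a/4$. The grid of squares of side $2s$ has fewer than $n/s$ diagonals. Along a diagonal, the maximum of $M^0$ on one square is at most its minimum on the next, so the variations sum to at most one. Hence there are at most $4n/(as)$ parents, each with four children. ∎

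The next two lemmas are used for the lower bounds. Suppose that $M^0$ has entries in $(0,1)$. Given a prior on $M$, let $\Delta,\Delta'$ come from two independent draws, and set
$$X=\lambda\sum_{i,j}\frac{\Delta_{ij}\Delta'_{ij}}{M^0_{ij}(1-M^0_{ij})}.$$

**Lemma 3.** *(a) If the prior is supported on alternatives and $\mathbb Ee^X\le5/4$, then no test succeeds.*

*(b) Every polynomial $F$ of degree at most $k$ in the counts satisfies*
$$(\mathbb E_{\sf prior}F-\mathbb E_{M^0}F)^2\le\mathrm{Var}_{M^0}(F)\sum_{t=1}^k\frac{\mathbb EX^t}{t!}.$$

*Proof.* The counts of wins and losses are sufficient statistics. They are independent Poisson variables with means $\lambda M_{ij}$ and $\lambda(1-M_{ij})$. Under $\mathsf{Poi}(\mu_0)$, the likelihood ratios of $\mathsf{Poi}(\mu)$ and $\mathsf{Poi}(\mu')$ have inner product $\exp\{(\mu-\mu_0)(\mu'-\mu_0)/\mu_0\}$. Multiplying over the counts shows that the mixture has $\chi^2$-divergence $\mathbb Ee^X-1$ from the null. In case (a), the total variation distance is then at most $1/4$, so the two error probabilities sum to at least $3/4$.

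For (b), we follow [Kun21]. The orthonormal Charlier polynomial of degree $j$ for $\mathsf{Poi}(\mu_0)$ has mean $((\mu-\mu_0)/\sqrt{\mu_0})^j/\sqrt{j!}$ under $\mathsf{Poi}(\mu)$. Products of these polynomials form an orthonormal basis under the null. By the multinomial theorem, the squared mixture means of the basis elements of total degree $t$ sum to $\mathbb EX^t/t!$. Expand $F$ in this basis and apply the Cauchy–Schwarz inequality. ∎

**Lemma 4.** *Let $\alpha$ have the law of $\mathsf{Bin}(K,\rho)/K-\rho$. Let $\boldsymbol\alpha,\boldsymbol\beta$ be independent vectors whose coordinates are i.i.d. copies of $\alpha$. Then:*

- *(a) $\mathbb Ee^{z\alpha}\le\exp(\rho z^2/K)$ for $|z|\le K$;*
- *(b) $\mathbb Ee^{z\alpha^2}\le\exp(2z\rho/K)$ for $0\le z\le1$;*
- *(c) $\mathbb Ee^{z\alpha^2}\le(1-z/(2K))^{-1/2}$ for $0\le z<2K$;*
- *(d) $\mathbb E\exp(\boldsymbol\alpha^\top H\boldsymbol\beta)\le\exp(\|H\|_F^2/K^2)$ if $\|H\|_{\rm op}\le K$.*

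The proof is in Appendix A.

### 5.2 Proof of Proposition 1

**Choosing the scale.** Entries with $|\Delta_{ij}|<\varepsilon/2$ contribute at most $\varepsilon^2n^2/4$ to $\|\Delta\|_F^2$. Every other entry has $a\le|\Delta_{ij}|<2a$ for one of the $L$ values of $a$. Hence, in one of the two passes, some $a$ satisfies
$$a^2\,\big|\{(i,j):\Delta_{ij}\ge a\}\big|\ge\frac{3\varepsilon^2n^2}{32L}.\tag{1}$$

Fix total orders of the rows and of the columns along which $M$ is nondecreasing. Given $(s,u,v)$ and a block $B=I\times J\in\mathcal B_{a,s}$, let $S_I$ be the $u$ highest rows of $I$ in this order, and let $T_J$ be the $v$ highest columns of $J$. Let $\mu_B$ be the minimum of $M^0$ on $B$. Call the block *$(u,v)$-active* if $M\ge\mu_B+a$ throughout $S_I\times T_J$.

Consider an entry of $B$ with $\Delta_{ij}\ge a$, so that $M_{ij}\ge\mu_B+a$. Counting from the top of the true orders within the block, its row has rank in $[u,2u)$ and its column has rank in $[v,2v)$ for some powers of two $u,v$. By monotonicity, $B$ is $(u,v)$-active. At most $uv$ entries of $B$ have ranks in these ranges, so
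$$\big|\{(i,j)\in B:\Delta_{ij}\ge a\}\big|\le\sum_{u,v}uv\,\mathbf 1\{B\text{ is }(u,v)\text{-active}\}.$$
Summing over blocks and using (1), we find $(s,u,v)$ for which the number $q_0$ of active blocks in $\mathcal B_{a,s}$ satisfies $a^2q_0uv\ge3\varepsilon^2n^2/(32L^4)$. By symmetry, assume that $u\le v$.

**Three types of blocks.** On an active block, compare the averages of $M$ over the three rectangles
$$S_I\times T_J,\qquad I^\circ\times T_J,\qquad I^\circ\times J^\circ .$$
The block has type 1 if the average drops by at least $a/4$ from the first rectangle to the second. Failing that, it has type 2 if the average drops by at least $a/4$ from the second to the third. Otherwise it has type 3.

Let $\mathcal R$ be the set of active blocks of the most frequent type, and let $q=|\mathcal R|\ge q_0/3$. This gives statement 1. Since $M^0\le\mu_B+a/4$ on $B$, the set $\bigcup_{\mathcal R}S_I\times T_J$ gives statement 2.

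If the type is 3, then on each of the $q$ corners the average of $M$ is at least $\mu_B+a/2$. The average of $\Delta$ there is at least $a/4$, and so the corners have energy at least $W/16$.

**Contrasts of one sign.** It remains to treat types 1 and 2. In every column, $S_I$ maximizes the sum of $M$ over $u$-subsets of $I$, and $I^\circ$ maximizes the sum of $M^0$. The same holds for $T_J$ and $J^\circ$ in every row. Therefore, coordinatewise,
$$(\mathbf 1_{S_I}-\mathbf 1_{I^\circ})^\top\Delta\ge(\mathbf 1_{S_I}-\mathbf 1_{I^\circ})^\top M\ge0,\qquad\Delta(\mathbf 1_{T_J}-\mathbf 1_{J^\circ})\ge M(\mathbf 1_{T_J}-\mathbf 1_{J^\circ})\ge0.\tag{2}$$
For every block $B=I\times J\in\mathcal B_{a,s}$, active or not, define
$$\Psi_B=\begin{cases}(\mathbf 1_{S_I}-\mathbf 1_{I^\circ})\,\mathbf 1_J^\top&\text{if the blocks of }\mathcal R\text{ have type 1},\\ \mathbf 1_{I^\circ}\,(\mathbf 1_{T_J}-\mathbf 1_{J^\circ})^\top&\text{if they have type 2}.\end{cases}$$
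These matrices have disjoint supports, and $\|\Psi_B\|_F^2\le2us$. By (2), we have $\langle\Psi_B,\Delta\rangle\ge0$ for every block. By (2) and the definition of the types, we have $\langle\Psi_B,\Delta\rangle\ge auv/4$ for $B\in\mathcal R$.

The energy $e(\mathcal F)$ is the squared norm of the projection of $\Delta$ onto the matrices that are constant on each set of $\mathcal F$ and zero elsewhere. So $e(\mathcal F)\ge\langle\Psi,\Delta\rangle^2/\|\Psi\|_F^2$ for every such matrix $\Psi\neq0$.

Let $\mathcal F$ be the family of row segments for type 1, and of column segments for type 2. Taking $\Psi=\sum_{B\in\mathcal R}\Psi_B$ gives
$$e(\mathcal F)\ge\frac{(qauv/4)^2}{2qus}=\frac{\rho W}{32}.$$
Because $S_I$ depends only on $I$, and $T_J$ only on $J$, the sum of $\Psi_B$ over *all* $m$ blocks is constant on each merged segment. The merged family therefore has energy at least
$$\frac{(qauv/4)^2}{2mus}=\frac{\kappa\rho W}{32}.\qquad∎$$

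### 5.3 Proof of Theorem 1

#### 5.3.1 Proof of upper bound

**False alarms.** The two passes examine at most $12L^4$ families. By Lemma 1(a) and Chebyshev's inequality, each causes a false alarm with probability at most $2/(400L^4)$. For the scan, $|\mathcal A(a,s,u,v,q)|\le n^{(u+v)n/s+2q}$, and each pass has at most $L^4n^2\le n^6$ tuples. By Lemma 1(b), the total false alarm probability is at most $0.06+2n^{-4}\le0.07$.

**Power.** Suppose that $\|\Delta\|_F\ge\varepsilon n$. By Lemma 1(a) and Chebyshev's inequality, the test rejects with probability at least $0.9$ if some examined family has
$$\lambda e(\mathcal F)\ge200L^2\sqrt{|\mathcal F|}.\tag{3}$$
The singletons satisfy (3) when $N\varepsilon^2\ge200L^2n$. This settles the case $\varepsilon<1/n$.

Now let $\varepsilon\ge1/n$, and take the tuple given by Proposition 1. For the set $A$ in statement 2, $Z(A)$ has mean at least $3a\lambda|A|/4$ and variance at most $\lambda|A|$. Suppose that $\lambda W=a^2\lambda|A|\ge100\tau$. Then the threshold in Step 3 is at most $a\lambda|A|/4$, and Chebyshev's inequality shows that the scan rejects with probability at least $0.9$. Note that $\tau\le14L\max\{\rho n,q\}$.

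There are $m$ corners and at most $n$ merged segments. By Lemma 2, each segment family has $ms\le16n/a$ sets. Put $\Gamma=\lambda W/(C_1L^2)$ for a large constant $C_1$, and suppose that the test rejects with probability less than $0.9$. The preceding paragraph gives
$$\Gamma\le\max\{\rho n,q\}.\tag{4}$$
Statement 3 and condition (3) give either $\Gamma\le\sqrt m$, or both of
$$\Gamma\rho\le\sqrt{n/a},\qquad\Gamma\kappa\rho\le\sqrt n.\tag{5}$$

Let $\eta=\varepsilon/(6L^2)$. Statement 1 gives $\eta^2\le W/n^2\le a^2q\rho^2s^2/n^2$. Inserting the two bounds of Lemma 2 in turn, we obtain
$$\eta^2\le a^2\kappa\rho^2,\qquad\eta^2\le\frac{256\,q\rho^2}{m^2}=\frac{256\,\kappa^2\rho^2}{q}.\tag{6}$$
The second bound implies $m\le256/\eta^2$. So if $\Gamma\le\sqrt m$, then $\Gamma\le16/\eta$.

Suppose instead that (5) holds. The second inequalities of (5) and (6) yield
$$\Gamma\sqrt q\le16\sqrt n/\eta,\tag{7}$$
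and in particular $\Gamma\le16\sqrt n/\eta$. By (4), one of two cases occurs.

*Case 1: $\Gamma\le q$.* Then (7) gives $\Gamma\lesssim n^{1/3}\eta^{-2/3}$.

*Case 2: $\Gamma\le\rho n$.* We apply the first inequality of (5), the first of (6), and the second of (5):
$$\Gamma^4\rho^4\le\frac{n^2}{a^2}\le\frac{n^2\kappa\rho^2}{\eta^2}\le\frac{n^{5/2}\rho}{\Gamma\eta^2}.$$
Thus $\Gamma^5\rho^3\le n^{5/2}/\eta^2$. Substituting $\rho\ge\Gamma/n$ gives $\Gamma\le n^{11/16}\eta^{-1/4}$.

For $\varepsilon\ge1/n$, the last term of the minimum defining $\psi$ can be dropped, and $1/\varepsilon\le\psi(n,\varepsilon)$. In every case, then, $\Gamma\lesssim L^2\psi(n,\varepsilon)$. Statement 1 also gives $\Gamma\gtrsim N\varepsilon^2/L^6$. These bounds are incompatible when $N\varepsilon^2\ge CL^8\psi(n,\varepsilon)$, so the test then rejects with probability at least $0.9$. ∎

#### 5.3.2 Proof of lower bound

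For $\varepsilon\ge n^{-1/4}$, the claim follows from the lower bound of Theorem 2, which is proved independently in Section 5.4. For smaller $\varepsilon$ we use the following result.

**Proposition 2.** *There is a universal constant $D_0$ for which the following holds. Let $p$ be the largest power of two with $p\le n/2$. Let $D\ge D_0$ and $1/\rho\ge2$ be powers of two such that $K=\rho p/D\ge1$. If $\varepsilon\le\rho D^{-5/4}/160$, then some BTL matrix $M^0$ with scores in $[-1,1]$ satisfies*
$$\varepsilon^2N^*(M^0,\varepsilon,\mathbb C_{\sf SST})\gtrsim\min\Big\{\frac{\sqrt{nD}}\rho,\ \max\{\rho n,D^{3/2}\},\ n\Big\}.\tag{8}$$

To deduce the theorem, write $\psi=\psi(n,\varepsilon)$ and set
$$(D_*,\rho_*)=\begin{cases}(\psi^4/n^3,\ \psi/n)&\text{if }n^{-17/20}\le\varepsilon\le n^{-1/4},\\ (\psi^{2/3},\ \sqrt n\,\psi^{-2/3})&\text{if }n^{-1}\le\varepsilon<n^{-17/20}.\end{cases}$$
In both cases, substitution shows that $\rho_*D_*^{-5/4}=\varepsilon$ and that the right side of (8) equals $\psi$ at $(D_*,\rho_*)$. Moreover, $D_*\ge1$, $\rho_*\le n^{-1/10}$ and $\rho_*n/D_*\ge n^{1/6}$.

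Choose integer powers of two $D\in[D_0D_*,2D_0D_*]$ and $\rho\in[C_2\rho_*,2C_2\rho_*]$, where $C_2=160(2D_0)^{5/4}$. For $n\ge C$ these meet the hypotheses of Proposition 2, and (8) gives the claim. For $\varepsilon<1/n$, use the parameters chosen for $\varepsilon=1/n$. ∎

#### 5.3.3 Proof of Proposition 2

**The prior.** Form $D$ upper tiers and $D$ lower tiers, each with $p/D=K/\rho$ items. Give score $I/D$ to upper tier $I\in[D]$, score $-J/D$ to lower tier $J\in[D]$, and score $0$ to the remaining items. Let $M^0$ be the resulting BTL matrix. On $[-2,2]$ we have $f'=f(1-f)\in[1/10,1/4]$. Hence two rows with different scores differ by at least $1/(10D)$ in every entry.

Split each tier into $K$ groups of size $1/\rho$, and independently mark one uniformly random item in each group. Let $x_i\in\{0,1\}$ be the mark of an upper item $i$, and $y_j$ that of a lower item $j$.

Independently, draw a $D\times D$ matrix $\xi$ with i.i.d. $\mathsf{Ber}(D^{-1/2})$ entries. Condition it on the event $\mathcal G$ that all of its row and column sums lie in $[\sqrt D/2,2\sqrt D]$. By Chernoff's bound, $\mathbb P(\mathcal G)\ge1-4De^{-\sqrt D/8}\ge0.99$ for $D\ge D_0$.

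For $i$ in upper tier $I$ and $j$ in lower tier $J$, set
$$\Delta_{ij}=-\Delta_{ji}=\theta\,\sqrt{M^0_{ij}(1-M^0_{ij})}\;\xi_{IJ}\,(x_iy_j-\rho^2),\qquad\theta=\frac{4\varepsilon n}{KD^{3/4}}.$$
All other entries of $\Delta$ are zero.

Since $p>n/4$, the hypothesis on $\varepsilon$ gives $\theta\le1/(10D)$. Thus $|\Delta_{ij}|\le1/(20D)$. It follows that $M=M^0+\Delta$ has entries in $[0,1]$, and that rows with different scores remain ordered. Rows in the same tier are ordered according to their marks. Hence $M\in\mathbb C_{\sf SST}$.

Over one pair of tiers, $\sum(x_iy_j-\rho^2)^2=K^2(1-\rho^2)\geq 3K^2/4$. On $\mathcal G$, at least $D^{3/2}/2$ entries of $\xi$ equal one. Therefore
$$\|\Delta\|_F^2\ge2\cdot\frac{\theta^2}{10}\cdot\frac{3K^2}4\cdot\frac{D^{3/2}}2\ge\varepsilon^2n^2,$$
and the prior is supported on alternatives.

**The overlap.** Take two independent draws. Write $K(\rho+\alpha_I)$ for the number of items of upper tier $I$ that are marked in both, and define $\beta_J$ in the same way for lower tier $J$. The vectors $\boldsymbol\alpha,\boldsymbol\beta\in\mathbb R^D$ are distributed as in Lemma 4. With $\zeta_{IJ}=\xi_{IJ}\xi'_{IJ}$, a direct computation gives
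$$X=\gamma\sum_{I,J}\zeta_{IJ}\,\omega_{IJ},\qquad\omega_{IJ}=\alpha_I\beta_J+\rho\alpha_I+\rho\beta_J,\qquad\gamma=2\lambda\theta^2K^2=\frac{32N\varepsilon^2}{D^{3/2}}.$$
Here $\omega_{IJ}=(\rho+\alpha_I)(\rho+\beta_J)-\rho^2$ lies in $[-1,1]$.

Let $\delta=1/20$, and suppose that $N\varepsilon^2$ is at most a small constant times the right side of (8). Since $KD=\rho p$, the three terms of (8) give, in order,
$$\frac{\gamma^2\rho^3D}K\le\delta^2,\qquad\gamma\le\delta\max\Big\{\frac K{\sqrt D},1\Big\},\qquad\frac{\gamma^2\rho^2D}{K^2}\le\delta^2.\tag{9}$$

Let $\widetilde{\mathbb E}$ denote expectation without the conditioning on $\mathcal G$. Under it, the entries of $\zeta$ are i.i.d. $\mathsf{Ber}(1/D)$. We claim that
$$\widetilde{\mathbb E}\big[e^X\,\mathbf 1\{\xi,\xi'\in\mathcal G\}\big]\le e^{72\delta^2}.\tag{10}$$
Given the claim, $\mathbb Ee^X\le e^{0.18}/0.99^2<5/4$, and Lemma 3(a) completes the proof. We prove (10) in two cases.

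*Case 1: $\gamma\le\delta K/\sqrt D$.* Let $t_I$ and $t'_J$ be the row and column sums of $\zeta$. On $\mathcal G$ they are at most $2\sqrt D$, so $\|\zeta\|_{\rm op}\le2\sqrt D$. Condition on $\xi,\xi'\in\mathcal G$, and write
$$X=\gamma\,\boldsymbol\alpha^\top\zeta\boldsymbol\beta+\gamma\rho\sum_It_I\alpha_I+\gamma\rho\sum_Jt'_J\beta_J .$$
Apply Hölder's inequality with three equal exponents. Since $6\gamma\sqrt D\le K$, parts (a) and (d) of Lemma 4 apply. They bound the conditional expectation of $e^X$ by
$$\exp\Big\{\frac{3\gamma^2\|\zeta\|_F^2}{K^2}+\frac{3\gamma^2\rho^3}K\Big(\sum_It_I^2+\sum_J(t'_J)^2\Big)\Big\}\le\exp\Big\{\frac{6\delta^2}D\Big(\sum_It_I^2+\sum_J(t'_J)^2\Big)\Big\}.$$
The last step uses (9), the case hypothesis, and $\|\zeta\|_F^2=\sum_It_I\le\sum_It_I^2$.

Under $\widetilde{\mathbb E}$, the $t_I$ are i.i.d. $\mathsf{Bin}(D,1/D)$ with second moment at most $2$, and so are the $t'_J$. We use the Cauchy–Schwarz inequality to separate rows from columns, and then $e^z\le1+2z$ on $[0,1]$. The left side of (10) is at most
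$$\Big(\widetilde{\mathbb E}\big[e^{12\delta^2t_1^2/D}\,\mathbf 1\{t_1\le2\sqrt D\}\big]\Big)^D\le\Big(1+\frac{48\delta^2}D\Big)^D\le e^{48\delta^2}.$$

*Case 2: $\gamma\le\delta$.* Drop the indicator and integrate over $\zeta$ first. Since $e^z-1\le z+z^2$ for $|z|\le1$, the result is at most $\exp\{D^{-1}\sum_{I,J}(\gamma\omega_{IJ}+\gamma^2\omega_{IJ}^2)\}$. Let $\bar\alpha,\bar\beta$ be the averages of the coordinates of $\boldsymbol\alpha,\boldsymbol\beta$. The exponent is at most
$$\gamma D\bar\alpha\bar\beta+\gamma D\rho\bar\alpha+\gamma D\rho\bar\beta+3\gamma^2\rho^2\|\boldsymbol\alpha\|_2^2+3\gamma^2\rho^2\|\boldsymbol\beta\|_2^2+\frac{3\gamma^2}D\|\boldsymbol\alpha\|_2^2\|\boldsymbol\beta\|_2^2 .$$
By Hölder's inequality, it suffices to show that $\log\mathbb Ee^{6V}\le72\delta^2$ for each of these six terms $V$. The averages $\bar\alpha,\bar\beta$ satisfy Lemma 4 with $KD$ in place of $K$.

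- For the first term, part (d) gives the bound $36\gamma^2/K^2\le 36\delta^2$.
- For the second and third terms, part (a) gives $36\gamma^2\rho^3D/K$.
- For the fourth and fifth terms, part (b) gives $36\gamma^2\rho^3D/K$.
- For the sixth term, apply part (b) to $\boldsymbol\alpha$ with $z=18\gamma^2\|\boldsymbol\beta\|_2^2/D\le1$. This leaves $\mathbb E\exp(36\gamma^2\rho\|\boldsymbol\beta\|_2^2/K)$. A second application of part (b) gives $72\gamma^2\rho^2D/K^2$.

By (9), each bound is at most $72\delta^2$. This proves (10). ∎

### 5.4 Proof of Theorem 2

**Upper bound.** The case $\varepsilon<1/n$ needs a separate remark, because Proposition 1 assumes $\varepsilon n\ge1$. For a constant reference, the only block is $[n]^2$, whatever the value of $a$. The statistics of Algorithm 1 therefore do not depend on $a$, and the analysis may use any $a>0$. Apply the first paragraph of Section 5.2 with $\varepsilon'=\|\Delta\|_F/n\ge\varepsilon$. The relevant powers of two lie in $(\varepsilon'/4,\ \varepsilon'n]$, and there are at most $L$ of them. Thus (1), and with it Proposition 1, holds for every $\varepsilon>0$.

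We now repeat Section 5.3.1 with $s=n$ and $m=q=\kappa=1$. If the test rejects with probability less than $0.9$, then either $\Gamma\le1$, or both $\Gamma\le\rho n$ and $\Gamma\rho\le\sqrt n$. Multiplying the last two bounds gives $\Gamma\le n^{3/4}$. By (6) we have $\rho\ge\eta$, so also $\Gamma\le\sqrt n/\eta$. Hence $\Gamma\lesssim L^2\psi_{\sf unif}(n,\varepsilon)$, and we conclude as before.

**Lower bound.** Let $1/\rho\in\{2,\dots,n\}$ with $\rho\ge4\varepsilon$, and let $K=\lfloor\rho n\rfloor\ge\rho n/2$. Fix $K$ disjoint groups of $1/\rho$ items. Independently in each group, choose a uniformly random ordered pair of distinct items, and call them strong and weak. Let $x,y\in\{0,1\}^n$ indicate the strong and the weak items, and set
$$\Delta=\theta\,(xy^\top-yx^\top),\qquad\theta=\varepsilon n/K\le\tfrac12 .$$
The matrix $M$ is SST, with the strong items at the top and the weak items at the bottom. Also $\|\Delta\|_F^2=2\varepsilon^2n^2$.

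For two independent draws, write $\langle x,x'\rangle$, $\langle y,y'\rangle$, $\langle x,y'\rangle$ and $\langle y,x'\rangle$ as $K(\rho+\alpha_i)$ for $i=1,2,3,4$. These variables are dependent, but each $\alpha_i$ has the law in Lemma 4. With $\gamma=8N\varepsilon^2$,
$$X=\gamma\big[\rho(\alpha_1+\alpha_2-\alpha_3-\alpha_4)+\alpha_1\alpha_2-\alpha_3\alpha_4\big].\tag{11}$$
Bound the quadratic part by $\frac12\sum_i\alpha_i^2$, and apply Hölder's inequality to the resulting eight terms. If $8\gamma\le K$, parts (a) and (c) of Lemma 4 give
$$\mathbb Ee^X\le\max\big\{e^{64\gamma^2\rho^3/K},\ (1-2\gamma/K)^{-1/2}\big\}.$$
This is at most $5/4$ when $N\varepsilon^2\le c\min\{\sqrt n/\rho,\ \rho n\}$. Take $1/\rho=\lfloor1/\max\{4\varepsilon,n^{-1/4}\}\rfloor$ and apply Lemma 3(a). ∎

### 5.5 Proof of Theorem 3

**Part (a).** The reference can be sorted by its row and column sums. There are $O(L^4)$ families, and each statistic takes time linear in $n^2$ plus the number of observations.

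The singletons suffice when $N\varepsilon^2\ge200L^2n$. In the remaining case $\varepsilon\ge n^{-1/2}$, note that Section 5.3.1 uses the scan only to obtain (4). Without (4), power below $0.9$ still implies $\Gamma\le16/\eta$ or (7). Either one gives $\Gamma\lesssim L^2\sqrt n/\varepsilon$, which is impossible when $N\varepsilon^2\ge CL^8\sqrt n/\varepsilon$.

**Part (b).** Use the prior of Section 5.4 with $1/\rho=\lfloor1/\max\{4\varepsilon,n^{-1/2}\}\rfloor$. Then $K\ge\sqrt n/2$ and $\sqrt n/\rho\gtrsim\psi_{\sf eff}(n,\varepsilon)$.

Lemma 4(a) with $z=\pm\sqrt n/2$ gives $\mathbb E\exp(\sqrt n|\alpha_i|/2)\le4$. Hence $(\mathbb E|\alpha_i|^t)^{1/t}\le8t/\sqrt n$ for all integers $t\ge1$. By (11), the Minkowski and Cauchy–Schwarz inequalities, and $\rho\ge n^{-1/2}$,
$$(\mathbb E|X|^t)^{1/t}\lesssim\gamma\Big(\frac{\rho t}{\sqrt n}+\frac{t^2}n\Big)\lesssim\frac{t^2N\varepsilon^2}{\psi_{\sf eff}(n,\varepsilon)}.$$
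Since $t!\ge(t/e)^t$, we obtain
$$\sum_{t=1}^k\frac{\mathbb E|X|^t}{t!}\le\sum_{t=1}^k\Big(\frac{CkN\varepsilon^2}{\psi_{\sf eff}(n,\varepsilon)}\Big)^t\le\frac14$$
when $N\varepsilon^2\le c\,\psi_{\sf eff}(n,\varepsilon)/k$. Lemma 3(b) finishes the proof. ∎

## 6 Discussion

Strong stochastic transitivity makes it polynomially cheaper to check a comparison model than to learn it, over a wide range of separations. Several questions remain.

- The upper and lower bounds differ by a factor of $\log^8n$, much of which comes from selecting a single scale in Proposition 1. Is any logarithmic factor necessary?
- Theorems 1 and 2 show that the sample complexity depends polynomially on the choice of reference. Is there a simple functional of $M^0$ that determines it?
- Can the low-degree bound of Theorem 3 be replaced by a reduction from planted clique for every $\varepsilon$?

Our test uses the reference both to form the blocks and to fix the signs in (2). The upper bounds are therefore specific to identity testing, and we make no claim that they extend to two unknown populations.

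## A Proof of Lemma 4

For (a), we have $\log\mathbb Ee^{z\alpha}\le K\rho(e^{z/K}-1-z/K)$, which is at most $\rho z^2/K$ when $|z|\le K$. For (b), we have $z\alpha^2\in[0,1]$, so $\mathbb Ee^{z\alpha^2}\le1+2z\,\mathbb E\alpha^2\le1+2z\rho/K$.

By Hoeffding's lemma, the moment generating function of $\alpha$ is at most that of $\mathcal N(0,1/(4K))$. With $g$ an independent standard Gaussian,
$$\mathbb Ee^{z\alpha^2}=\mathbb Ee^{\sqrt{2z}\,g\alpha}\le\mathbb Ee^{zg^2/(4K)}=\big(1-z/(2K)\big)^{-1/2},$$
which is (c).

For (d), the same comparison lets us replace first $\boldsymbol\alpha$ and then $\boldsymbol\beta$ by Gaussian vectors with covariance $I/(4K)$. If $\sigma_1,\sigma_2,\dots$ are the singular values of $H$, the Gaussian expectation equals $\prod_i(1-\sigma_i^2/(16K^2))^{-1/2}$. Since every $\sigma_i\le K$, this is at most $\exp(\sum_i\sigma_i^2/K^2)$. ∎
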